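\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Short Proof of Throughput Optimality for Maximal Scheduling
with Random Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Li and Negi on
prioritized maximal scheduling in wireless networks. For an
interference graph with $n$ links and any given rate vector in the
optimal stability region, there are i.i.d.\ random priorities that
make the network rate stable under all single-hop arrival processes
obeying the Strong Law of Large Numbers with that rate. The proof
uses no fluid limit, no auxiliary queue and no theorem of queueing
theory. We promise each link service at exactly its arrival rate,
and observe that the link can fall further behind this promise only
when its queue is empty. The argument covers the boundary of the
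region and unbounded arrivals, and needs at most $n$ priority
vectors instead of $n+1$. It also gives the known stability region
guarantee for a constant priority in a few lines.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Scheduling in wireless networks involves a trade-off between
throughput and computation. The max-weight scheduler
\cite{tassiulas92} achieves the optimal stability region, but it
solves an NP-hard problem in each slot. Maximal scheduling is cheap,
but in general it guarantees only a fraction of that region
\cite{chaporkar08}. Li and Negi \cite[Theorem 1]{li09} showed that
this loss disappears when the arrival rates are known: it is enough
to scan the links greedily in an order drawn, independently in each
slot, from a suitable list of at most $n+1$ orders.

Their proof writes a slightly increased rate vector as a convex
combination of independent sets, samples one set in each slot, and
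gives its links the top priorities. Stability then rests on a lemma
whose proof is outlined using fluid limits \cite{dai00}. This takes
an interpolation and rescaling of the sample paths, the
Arzel\`a--Ascoli theorem, a Lyapunov argument for the limits, and a
result that carries stability back to the network. Their later work
on time-shared priorities \cite{li10} and on constant priorities
\cite{li11} also uses fluid limits.

The simplest alternative that we know is to replace the fluid limits
by single-queue theory. Neely's Rate Stability Theorem
\cite[Theorem 2]{neely10} says that a queue obeying
$Q(t+1)=\max\{Q(t)-b(t),0\}+a(t)$, where the time averages of $a(t)$
and $b(t)$ converge, is rate stable exactly when the first limit is
at most the second. Citing it moves the work elsewhere, since the
sufficiency part is developed in two exercises of \cite{neely10}.
One can instead solve the recursion, following Lindley and Loynes
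\cite{lindley52}, \cite{loynes62}, and estimate the net input since
the queue was last empty. In either case a comparison step is also
needed. A maximal scheduler serves links outside the sampled set, so
the real queue is only dominated by the one in the recursion.

We keep the scheduler construction of \cite{li09} and shorten the
analysis by two choices. First, we leave no slack: each link is
sampled with probability \emph{equal} to its arrival rate. Second, we
do not follow the queue length. We follow the \emph{lag}, which is
the promised service minus the actual departures. The lag can grow
only when the queue is empty. At such a time all arrivals have been
served, so the lag is $o(t)$ because the two rates agree. The
queueing analysis thus becomes a single one-step inequality,
(\ref{eqn_lag}) below, which applies directly to the real queue.

The ingredients are classical, and the contribution is the shorter
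argument. Iterating (\ref{eqn_lag}) gives a one-sided form of the
reflection formula for unused service \cite{lindley52},
\cite{skorokhod61}. Stability of a single queue at equal rates is
part of Neely's theorem, and we recall the idea of reaching that
case by a small change of rate from the exercises in
\cite{neelybook}. The bound on the number of priority vectors is
the usual elimination argument for Carath\'eodory's theorem, which
we write out. The only result quoted in our proofs is the Strong Law
of Large Numbers (SLLN) for i.i.d.\ Bernoulli variables.

Section \ref{sec_model} fixes the model. Section \ref{sec_random}
contains the whole proof of the main theorem. Section
\ref{sec_constant} applies the same lemma to a constant priority,
and Section \ref{sec_conclusion} gives a summary.

\section{System Model}
\label{sec_model}

We use the model of \cite{li09}, without its bound on the number of
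arrivals per slot.

\subsection{Network Model}

The links $1,\ldots,n$, where $n\geq 1$, are the nodes of an
undirected interference graph $G_c$. Adjacent links cannot transmit
in the same slot, and $N_i$ denotes the set of neighbors of link
$i$. Let $\mathcal{I}$ be the family of all independent sets of
$G_c$, including the empty set. We identify each
${\bf m}\in\mathcal{I}$ with its indicator vector in $\{0,1\}^n$.

\subsection{Traffic Model}

Traffic is single-hop, and packets arrive at the ends of the slots
$t=1,2,\ldots$. Let $A_i(t)$ count the arrivals to link $i$ in the
first $t$ slots, with $A_i(0)=0$. The arrivals have \emph{rate}
${\bf a}$ if, with probability $1$ (w.p.1),
\begin{equation}\label{eqn_slln}
\lim_{t\rightarrow\infty}A_i(t)/t=a_i\quad\textrm{for all }i.
\end{equation}
We assume nothing else about them. They may be dependent across
links and slots, and may depend on the random choices of the
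scheduler.

\subsection{Scheduling Model}

A priority vector ${\bf p}$ is a permutation of $(1,\ldots,n)$, and
link $i$ is ahead of link $j$ if $p_i<p_j$. Let $D_i(t)$ count the
departures from link $i$ in the first $t$ slots, with $D_i(0)=0$.
Starting from any finite $Q_i(0)\geq 0$, the queue length at the end
of slot $t$ is
\begin{equation}\label{eqn_queue}
Q_i(t)=Q_i(0)+A_i(t)-D_i(t)\geq 0.
\end{equation}
In slot $t+1$, the \emph{prioritized maximal scheduler} scans the
links in the order given by ${\bf p}(t+1)$. It serves one packet of
link $i$ if and only if $Q_i(t)>0$ and it has not yet served a
neighbor of $i$ in that slot.

The network is \emph{rate stable} if $D_i(t)/t\rightarrow a_i$ w.p.1
for all $i$. Let $\mathcal{C}$ be the convex hull of $\mathcal{I}$.
Since ${\bf D}(t)/t$ is an average of independent sets and
$\mathcal{C}$ is closed, no scheduler can stabilize a rate outside
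$\mathcal{C}$. The optimal stability region $\mathcal{A}_{\max}$ of
\cite{li09}, which omits boundary points, is contained in
$\mathcal{C}$. We will stabilize every point of $\mathcal{C}$.

\section{Scheduling with Random Priorities}
\label{sec_random}

We start with a deterministic lemma about one link on one sample
path, so we drop the link index. The sequence $B(t)$ is the service
promised to the link up to time $t$.

\emph{Lemma 1:} Suppose that $A(t)/t\rightarrow a$. Let $B(t)$ be a
real sequence with $B(0)=0$ and $B(t)/t\rightarrow a$, such that
\begin{equation}\label{eqn_promise}
D(t+1)-D(t)\geq B(t+1)-B(t)
\end{equation}
whenever $Q(t)>0$. Then $D(t)/t\rightarrow a$.

\emph{Proof:} Define the lag $L(t)=B(t)-D(t)$. If $Q(t)>0$, then
$L(t+1)\leq L(t)$ by (\ref{eqn_promise}). If $Q(t)=0$, then
$D(t+1)\geq D(t)\geq A(t)$ by (\ref{eqn_queue}). In both cases,
\begin{equation}\label{eqn_lag}
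L(t+1)\leq\max\{L(t),\;B(t+1)-A(t)\}.
\end{equation}
Fix $\epsilon>0$. Since $B(t+1)-A(t)=o(t)$, there is a $K\geq 0$
such that $B(t+1)-A(t)\leq K+\epsilon t$ for all $t\geq 0$. Induction
from $L(0)=0$ gives $L(t)\leq K+\epsilon t$. Together with
(\ref{eqn_queue}), this shows that
\begin{equation*}
B(t)-K-\epsilon t\leq D(t)\leq Q(0)+A(t).
\end{equation*}
Divide by $t$, let $t\rightarrow\infty$, and then let
$\epsilon\rightarrow 0$.\hfill$\blacksquare$

It remains to promise each link its own arrival rate. The next
theorem does so, and it contains \cite[Theorem 1]{li09}.

\emph{Theorem 1:} For every interference graph with $n$ links and
every ${\bf a}\in\mathcal{C}$, there is an i.i.d.\ priority process
$\big({\bf p}(t)\big)$, taking at most $n$ values, under which the
prioritized maximal scheduler is rate stable for all arrival
processes of rate ${\bf a}$ and all finite initial queue lengths.

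\emph{Proof:} \emph{1) The distribution.} Among the probability
distributions $\theta$ on $\mathcal{I}$ with mean ${\bf a}$, choose
one for which the family $\mathcal{F}$ of nonempty sets of positive
probability has the fewest members. We claim that the vectors in
$\mathcal{F}$ are linearly independent, so that
$|\mathcal{F}|\leq n$. Otherwise
$\sum_{{\bf m}\in\mathcal{F}}z_{\bf m}{\bf m}={\bf 0}$ for some
${\bf z}\neq{\bf 0}$. After a change of sign we have
$\sum z_{\bf m}\geq 0$, and hence some $z_{\bf m}>0$. Put
\begin{equation*}
\lambda=\min\{\theta_{\bf m}/z_{\bf m}:z_{\bf m}>0\}.
\end{equation*}
Subtract $\lambda z_{\bf m}$ from $\theta_{\bf m}$ for each
${\bf m}\in\mathcal{F}$, and add $\lambda\sum z_{\bf m}$ to the
probability of the empty set. This gives a distribution with mean
${\bf a}$ and a smaller $\mathcal{F}$, a contradiction.

\emph{2) The priorities.} Assign to each ${\bf m}\in\mathcal{F}$ a
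priority vector that puts the links of ${\bf m}$ ahead of all other
links. For the empty set, reuse one of these vectors (or take any
vector if $\mathcal{F}$ is empty). Draw
${\bf m}(1),{\bf m}(2),\ldots$ independently from $\theta$, and let
${\bf p}(t)$ be the vector assigned to ${\bf m}(t)$. This process is
i.i.d.\ and takes at most $n$ values.

\emph{3) Stability.} If $i\in{\bf m}(t+1)$, every link ahead of $i$
in slot $t+1$ also lies in this independent set, and is therefore
not a neighbor of $i$. So $i$ is served, provided that $Q_i(t)>0$.
Hence
\begin{equation*}
B_i(t)=\sum_{s=1}^{t}m_i(s)
\end{equation*}
satisfies (\ref{eqn_promise}) whenever $Q_i(t)>0$. The $m_i(s)$ are
i.i.d.\ Bernoulli variables with mean $a_i$, so
$B_i(t)/t\rightarrow a_i$ w.p.1 by the SLLN. On every sample path
where these limits and (\ref{eqn_slln}) hold, Lemma 1 gives
$D_i(t)/t\rightarrow a_i$ for all $i$.\hfill$\blacksquare$

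Note the role of the equal rates. If a link were promised strictly
more than its arrival rate, as in \cite{li09}, its lag would grow
linearly and we would have to determine the slope. With equal rates,
the second term in (\ref{eqn_lag}) is already negligible. For the
same reason, boundary points need no separate treatment.

\section{Scheduling with Constant Priority}
\label{sec_constant}

The fluid limit lemma of \cite{li09} has one other use in that
paper, namely the stability guarantee for a constant priority vector
${\bf p}$. We do not reprove that lemma in its general form, but our
Lemma 1 covers this second use as well. Let
$H_i=\{j\in N_i:p_j<p_i\}$ be the set of neighbors ahead of link
$i$. The following statement appears with strict inequalities in
\cite{li09}, and in the present form in \cite[Theorem 1]{li11}.

\emph{Theorem 2:} If the arrivals have rate ${\bf a}$ and
\begin{equation}\label{eqn_constant}
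a_i+\sum_{j\in H_i}a_j\leq 1\quad\textrm{for all }i,
\end{equation}
then the network is rate stable under the constant priority
${\bf p}$.

\emph{Proof:} Fix a sample path satisfying (\ref{eqn_slln}), and use
induction on the links in order of priority. When we reach link $i$,
we know that $D_j(t)/t\rightarrow a_j$ for all $j\in H_i$. Thus
\begin{equation*}
B_i(t)=a_it+\sum_{j\in H_i}\big(a_jt-D_j(t)\big)
\end{equation*}
has $B_i(0)=0$ and $B_i(t)/t\rightarrow a_i$. If $Q_i(t)>0$, then
slot $t+1$ serves either $i$ or a link in $H_i$. Using
(\ref{eqn_constant}) and then this fact, we get
\begin{align*}
B_i(t+1)-B_i(t)&\leq 1-\sum_{j\in H_i}\big(D_j(t+1)-D_j(t)\big)\\
&\leq D_i(t+1)-D_i(t).
\end{align*}
Lemma 1 now gives $D_i(t)/t\rightarrow a_i$.\hfill$\blacksquare$

The efficiency ratio in \cite[Theorem 4]{li09} follows by the
counting argument given there. Choose ${\bf p}$ to minimize the
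largest size of an independent set contained in one of the sets
$\{i\}\cup H_i$, and call this minimum $\delta$. The left side of
(\ref{eqn_constant}) is at most $\delta$ on $\mathcal{I}$, and hence
on $\mathcal{C}$. So this ${\bf p}$ stabilizes every rate in
$\frac{1}{\delta}\mathcal{C}$.

\section{Conclusion}
\label{sec_conclusion}

This paper gave a short proof of the theorem of Li and Negi that
i.i.d.\ priorities, chosen according to the arrival rates, make
maximal scheduling rate stable throughout the optimal region for
single-hop traffic obeying the SLLN. Matching the promised service
to the arrival rate reduced the queueing analysis to one inequality
for the lag. The proof includes boundary rates and unbounded
arrivals, and uses at most $n$ priority vectors. The same inequality
gave the stability guarantee for a constant priority.

\end{document}
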